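# Safe Exploration with a Slightly Wrong Model: A Threshold for the Cost of Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning (RL) methods explore safely by certifying policies with a learned model. The sample complexity bound of ActSafe (As et al., 2024) contains the product of the information gain and the number $H$ of safe set expansions. We determine when this product can be avoided. We require near-optimality only when the model class is correct, but require safety also when it has a per-episode error $\zeta$. For a scalar state, $m$ features, horizon $T$ and accuracy $\epsilon$, the minimax number of episodes jumps at $\zeta=\tilde\Theta(\epsilon/(T\sqrt m))$. It is $\tilde\Theta(m^2T^2/\epsilon^2)$ below this threshold and $\tilde\Theta(m(m+H)T^2/\epsilon^2)$ everywhere above it. The lower bound holds even though the model class predicts the cost of every policy to within a vanishing fraction of the safety margin. The matching algorithm is safe for all Lipschitz dynamics and reduces ActSafe's horizon dependence from $T^6$ to $T^2$.

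## 1 Introduction

An agent that learns on a physical system must respect constraints before it knows the dynamics. ActSafe (As et al., 2024) achieves this for dynamics in a reproducing kernel Hilbert space (RKHS). It starts from safe seed policies and competes with every policy reachable in $H$ expansions. Up to factors depending on the state dimension and on scale, it uses

$$(H+1)\,T^6\,\gamma\,\beta^4/\epsilon^2 \tag{1}$$

episodes, where $\gamma$ is the maximum information gain and $\beta$ is the confidence parameter.

The product $H\gamma$ looks like an artifact of the proof, which pays for learning the whole model at every expansion. Bounds without a depth factor are indeed known in related control settings (Prajapat et al., 2024; 2025). They let the model vouch for policies that have never been tried, so their safety depends on the model class being correct.

Real systems lie only approximately in any chosen class. One might hope that a small error can be absorbed by tightening the cost budget by a similar amount. We show that it cannot. In the worst case, a learner that tolerates even a very small error must test its way along each route to an informative policy, and this costs $H\gamma$.

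**Contributions**

- We prove a lower bound of $\Omega(HmT^2\log(1/\delta)/\epsilon^2)$ episodes for every learner that stays safe under misspecification $\tilde\Theta(\epsilon/(T\sqrt m))$. The example is a saturated scalar linear system with $\gamma=\tilde O(m)$.
- We give an algorithm that is safe without the RKHS assumption. When that assumption holds, it meets ActSafe's optimality guarantee in $\tilde O(\gamma(H+d_s\beta^2)T^2/\epsilon^2)$ episodes.
- We show that the factor $H$ disappears at misspecification smaller by logarithmic factors, which determines the minimax rate on both sides.

Thus, in ActSafe's theorem, one can remove the factor $H$ or make safety independent of the model, but not both.

## 2 Related Works

**Provably safe exploration.** Lipschitz expansion of a safe set goes back to Sui et al. (2015). Prajapat et al. (2024; 2025) obtain depth-free bounds, and the latter work derives a lower bound by reduction from unconstrained kernel bandits. Wendl et al. (2026) and Vignola et al. (2026) develop successors of ActSafe. All of these use the kernel assumption to establish safety. We know of no published lower bound containing the product of depth and information gain.

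**Safety without a trusted model.** Fiedler et al. (2024) propose Bayesian optimization in which a Gaussian process guides the search while safety rests on Lipschitz and noise bounds. Our first algorithm adopts this separation. It combines optimistic targets (Turchetta et al., 2019), the sample-and-expand procedure discussed by Losalka and Scarlett (2022), and determinant doubling (Abbasi-Yadkori et al., 2011).

**Misspecification and lower bounds.** Du et al. (2020) and Lattimore et al. (2020) use random projections to show that misspecification can be amplified by $\sqrt m$. Bogunovic and Krause (2021) treat kernels, and we borrow their enlargement of confidence bands. Their hardness results require good reward on the misspecified instance. We require only safety there, so a learner may give up as soon as it doubts its model.

Our construction uses the low approximate rank of the greater-than matrix (Alon et al., 2013). The analysis is a change of measure (Kaufmann et al., 2016), stopped before the first risky decision as in Saligrama (2026).

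## 3 Problem Setting

We use the setting of As et al. (2024), with known reward $r$ and cost $c$ normalized to $[0,1]$. Each episode starts at a fixed $s_0\in\mathbb R^{d_s}$ and follows

$$s_{t+1}=f(z_t)+w_t,\qquad z_t=(s_t,a_t),\qquad a_t=\pi_t(s_t)\in\mathcal A,\qquad 0\le t<T.$$

The policy $\pi$ belongs to a known class $\Pi$ of deterministic continuous policies. We write $P_f^\pi$ for the law of the states, $\mathbb E_f^\pi$ for its expectation, and $J_r(\pi,f)$ and $J_c(\pi,f)$ for the expected total reward and cost. A policy is *safe* if $J_c(\pi,f)\le d$.

**Task.** A possibly randomized learner with *budget* $n$ runs at most $n$ episodes, observes all transitions, and outputs a policy $\hat\pi$. It knows everything except $f$. We fix an accuracy $\epsilon\in(0,T]$ and a failure probability $\delta\in(0,1)$. Computation is unrestricted, and approximate maximizers are taken to be measurable.

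## 4 The Cost of Expansion under Misspecification

### 4.1 Assumptions

**Assumption 4.1 (Continuity, noise and seed).** The dynamics are $L_f$-Lipschitz, the cost is $L_c$-Lipschitz, and the noise is i.i.d. $\mathcal N(0,\sigma^2I)$. All policies in a known nonempty set $\mathcal S_0\subseteq\Pi$ are safe.

Let $\mathcal F$ be the set of dynamics satisfying this assumption. For policies $\pi,\pi'$, put $e_t=\|\pi_t(s_t)-\pi'_t(s_t)\|$ and $p_t=\min\{L_fe_t/\sigma,1\}$. ActSafe's policy distance is

$$D_f(\pi,\pi')=\mathbb E_f^{\pi'}\sum_{t<T}\big(\min\{L_ce_t,2\}+Tp_t\big).$$

**Definition 4.2 (Reachable set).** A *chain for $f$* of length $\ell$ is a sequence $\pi^0\in\mathcal S_0,\pi^1,\dots,\pi^\ell$ in $\Pi$ such that
$$J_c(\pi^j,f)+D_f(\pi^{j+1},\pi^j)\le d-\epsilon\qquad\text{for all }j<\ell.$$
The set $\mathcal R_H^\epsilon(f)$ consists of the endpoints of chains of length at most $H$.

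This is the benchmark of As et al. (2024). Their model class $\mathcal H$ consists of the functions whose coordinates have norm at most $B$ in the RKHS of a bounded kernel $k$. We measure model error by

$$\rho(f,h)^2=\sup_{\pi\in\Pi}\mathbb E_f^\pi\sum_{t<T}\frac{\|f(z_t)-h(z_t)\|^2}{\sigma^2}=2\sup_{\pi\in\Pi}\mathrm{KL}(P_f^\pi\,\|\,P_h^\pi).$$

By Pinsker's inequality, $\rho(f,h)\le\zeta$ implies $|J_c(\pi,f)-J_c(\pi,h)|\le T\zeta/2$ for every policy.

**Definition 4.3.** A learner is

- *$\zeta$-safe* if, for every $f\in\mathcal F$ with $\rho(f,h)\le\zeta$ for some $h\in\mathcal H$, with probability at least $1-\delta$ all policies it runs or outputs are safe;
- *$H$-optimal* if, for every $f\in\mathcal F\cap\mathcal H$, with probability at least $1-\delta$,
$$J_r(\hat\pi,f)\ge\sup_{\pi\in\mathcal R_H^\epsilon(f)}J_r(\pi,f)-\epsilon.$$

An $\infty$-safe learner is safe on all of $\mathcal F$. For data $\mathcal D$ with kernel matrix $\mathbf K_{\mathcal D}$, let $I(\mathcal D)=\frac12\log\det(I+\sigma^{-2}\mathbf K_{\mathcal D})$. Let $\gamma_N$ be its supremum over $N$ transitions.

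### 4.2 Lower Bound

**Theorem 4.4.** There are universal constants $c_0,C_0>0$ with the following property. Take integers $m\ge1$, $T\ge2$, $1\le\tau\le T$ and $H\ge C_0\sqrt\tau$. Let $\sigma>0$, $\epsilon\le T/C_0$ and $\delta\le1/16$, and put

$$\zeta_+=C_0\,\frac\epsilon T\sqrt{\frac{\log^3(mH)}{m}}.$$

There is a problem on which every $\zeta_+$-safe, $H$-optimal learner has budget

$$n\ \ge\ c_0\,\frac{H\,m\,T^2}{\sqrt\tau\,\epsilon^2}\,\log\frac1\delta .$$

The problem has $d_s=1$, $L_f=3$, $B=2$, one seed, and action coordinates in $[-\sigma,\sigma]$. Its kernel has rank at most $2m+1$ and satisfies $k(z,z)=\tilde O(\sigma^2T^2)$.

The bound persists if the learner need only keep costs at most $d+\epsilon$, and only on systems within uniform distance $\sigma\zeta_+/\sqrt\tau$ of $\mathcal H$. For $\tau=1$, the class $\Pi$ may consist of all continuous policies.

The main case is $\tau=1$. Larger values give examples with smaller uniform error.

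**Construction sketch.** The actions form $m$ winding paths that leave the seed. Any path may end in a better policy, so the learner must reach most of the ends. At any of $\Theta(H)$ places on a path, the cost may step upward and stay high. Ruling out one step takes order $T^2/\epsilon^2$ episodes at that place.

There are $\Theta(Hm)$ linearly independent steps, so a model with $O(m)$ features cannot contain them all. It can, however, approximate every one of them to within $\tilde O(1/\sqrt m)$ of its height. A learner that tolerates this error must therefore rule out each step separately.

### 4.3 Algorithmic Framework

Given a budget $n$, set

$$\gamma=\gamma_{nT},\qquad R=\lfloor3\gamma\rfloor+1,\qquad \beta=B+\sqrt{2\gamma+2\log(4d_s/\delta)},$$

$$K=1+\log(4T/\epsilon),\qquad U=T(K+1),\qquad \alpha=\epsilon/(4U),$$

$$n_1=\Big\lceil\frac{1}{2\alpha^2}\log\frac{8R(H+1)}\delta\Big\rceil,\qquad n_2=\Big\lceil\frac{1152\,d_s\beta^2}{\alpha^2}\log\frac{4eR}{\delta}\Big\rceil.$$

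Let $\mu_{\mathcal D}$ and $\sigma_{\mathcal D}$ be the Gaussian process posterior mean and standard deviation with noise variance $\sigma^2$. Define

$$\mathcal Q=\{h\in\mathcal H:\ |h_j(z)-\mu_{\mathcal D,j}(z)|\le2\beta\sigma_{\mathcal D}(z)\text{ for all }j,z\}.$$

To certify $\pi$ from rollouts of $\pi'$, we use the observable statistic

$$Y(\pi,\pi')=\sum_{t<T}c(s_t,\pi_t(s_t))+T\min\Big\{\sum_{t<T}p_t,\ K\Big\}\in[0,U].$$

Both algorithms start with empty $\mathcal D$ and run for at most $R$ rounds. They output a seed if the rounds run out or their set of candidate models is empty.

**Algorithm 1: Audit (one round)**

1. Choose $\tilde f\in\mathcal Q\cap\mathcal F$ and a chain $\pi^0,\dots,\pi^\ell$ for $\tilde f$, with $\ell\le H$, that jointly maximize $J_r(\pi^\ell,\tilde f)$ to within $\epsilon/4$.
2. For $j=0,\dots,\ell$, run $\pi^j$ for $n_1$ episodes, stopping at the first failed test.
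   - For $j<\ell$, the test passes if the average of $Y(\pi^{j+1},\pi^j)$ is at most $d-\epsilon/2$.
   - For $j=\ell$, it passes if the average return is at least $J_r(\pi^\ell,\tilde f)-\epsilon/2$.
3. If all tests pass, output $\pi^\ell$. Otherwise, run the last tested policy for $n_2$ further episodes and add only these to $\mathcal D$.

**Algorithm 2: Trust, with tolerance $\zeta$ (one round)**

1. Let $\mathcal M=\{\tilde f\in\mathcal F:\rho(\tilde f,h)\le\zeta\text{ for some }h\in\mathcal Q\}$. Let $\widehat{\mathcal S}$ be the set of policies that are safe under every member of $\mathcal M$.
2. If some $\pi\in\widehat{\mathcal S}$ has $\mathrm{TV}(P^\pi_{f'},P^\pi_{f''})>2\alpha$ for some $f',f''\in\mathcal M$, run it for $n_2$ episodes and add them to $\mathcal D$.
3. Otherwise, pick $\tilde f\in\mathcal M$ and output a policy that maximizes $J_r(\cdot,\tilde f)$ over $\widehat{\mathcal S}$ to within $\epsilon/2$.

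**Theorem 4.5.** Consider any problem satisfying Assumption 4.1.

(a) If $n\ge R((H+1)n_1+n_2)$, then Audit has budget $n$, is $\infty$-safe and is $H$-optimal.

(b) If $n\ge Rn_2$ and $\zeta\le\zeta_-:=\frac\beta2\sqrt{\delta/(Rn_2)}$, then Trust has budget $n$, is $\zeta$-safe and is $H$-optimal for every $H$.

For $\gamma\ge1$, the requirement in (a) is $\tilde O(\gamma(H+d_s\beta^2)T^2/\epsilon^2)$ episodes, which improves on (1). Part (b) drops $H$, and its tolerance is $\zeta_-=\tilde\Theta\big(\frac\epsilon T\sqrt{\delta/(d_s\gamma)}\big)$.

### 4.4 The Threshold

Fix $\delta=1/16$, $m\ge3$, $T\ge2$, $H\ge C_0$ and $\epsilon\le T/C_0$. Put $\Xi=mHT/\min\{\epsilon,1\}$. Consider all problems with $d_s=1$, $B\le2$, kernel rank at most $m$ and $k(z,z)\le\sigma^2\Xi^3$. Let $N(\zeta)$ be the worst case, over these problems, of the least budget of a $\zeta$-safe, $H$-optimal learner.

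**Corollary 4.6.** Let $\zeta_*=\epsilon/(T\sqrt m)$. For a universal constant $C$, and up to powers of $\log\Xi$,

$$N(\zeta)\asymp\begin{cases}m^2\,T^2/\epsilon^2,&\zeta\le\zeta_*/\log^C\Xi,\\[2pt] m(m+H)\,T^2/\epsilon^2,&\zeta_*\log^C\Xi\le\zeta\le\infty.\end{cases}$$

**Unlimited depth.** Take $\zeta=\epsilon/(50T)$, so that one model in $\mathcal H$ predicts every policy's cost to within 1% of the margin $\epsilon$. For large $m$, Theorem 4.4 applies with $H=\exp(\Omega(m^{1/3}))$. A $\zeta$-safe learner that competes with the whole reachable set therefore needs $\exp(\Omega(m^{1/3}))$ episodes. On the same problem, $\tilde O(m^2T^2/\epsilon^2)$ episodes suffice when $\zeta=0$.

**Uniform error.** A uniform error $b$ gives $\rho\le\sqrt T\,b/\sigma$. Theorem 4.5(b) and Theorem 4.4 with $\tau=T$ therefore place the onset of linear growth in $H$ at $b=\tilde\Theta(\sigma\epsilon/(T^{3/2}\sqrt m))$. The full rate applies once $b$ is $\sqrt T$ times larger. Between these values, our bounds differ by at most $\tilde O(\sqrt T)$.

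All proofs are in Appendix A.

## 5 Conclusions

The product of expansion depth and information gain is the minimax price of safety under model error. It appears at an error far below the safety margin, and paying it gives safety for arbitrary Lipschitz dynamics.

The lower bound is a worst case over features and action sets, and particular kernels on convex domains may tolerate more error. As in ActSafe, each deployed policy must be safe, so the bound does not cover constraints averaged over a random choice of policy. Our algorithms are not computationally efficient, and we have not resolved the logarithmic window around the threshold.

## Appendix A: Proofs

### A.1 Lower bounds

Take $C_0=24000$. Let $L=2^q$ be the largest power of two not exceeding $H/(12000\sqrt\tau)$. Then $L\ge2$ and $\Lambda:=q+1\le\log_2H$. Set

$$\Delta=\frac{1000\,\epsilon\sigma}{T\sqrt\tau}\le\frac\sigma{\sqrt\tau},\qquad n_0=\frac{m(L-1)\sigma^2}{2\tau\Delta^2}\log\frac1\delta,\qquad \eta=\min\Big\{\frac\epsilon{2T},\frac1{100T(1+n_0)}\Big\}.$$

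Since $L-1\ge H/(48000\sqrt\tau)$, it suffices to prove $n\ge n_0$. Put $W=\sigma\sqrt{2\log(2T/\eta)}$, $M=4TW$ and $\lambda=1+1/\tau$.

**The system.** Let $c(s)=\mathrm{clip}_{[0,1]}(\frac12+\frac s{2\sigma})$ and $r=1-c$, with $L_c=1/(2\sigma)$ and $L_f=3$. For $g:\mathcal A\to\mathbb R$, define

$$f_g(s,a)=F(s)+\psi(s)g(a).$$

Let $\pi[a]$ play $a$ for $\tau$ steps and then play the action $0$. We treat two variants together.

- *Open loop, any $\tau$.* Take $s_0=0$, $F(s)=\mathrm{clip}_{[-M,M]}(\lambda s)$, $\psi\equiv1$ and $\Pi=\{\pi[a]:a\in\mathcal A\}$.
- *Feedback, $\tau=1$.* Keep this $F$ for $s\le2M$, and set $F(s)=(3M-s)_+$ for $s\ge2M$. Take $s_0=4M$ and $\psi(s)=\mathrm{clip}_{[0,1]}(s/M-3)$. Let $\Pi$ contain all continuous policies.

When $\tau<T$, all functions on $\mathcal A$ below are required to vanish at $0$.

**Lemma A.1.** Let $g:\mathcal A\to[-\Delta,\Delta]$ be 1-Lipschitz. Then $f_g$ is 3-Lipschitz. There is a function $\Phi$, independent of $g$, with $\Phi'\ge4\epsilon/\Delta$ on $[-\Delta,\Delta]$, such that the following hold for every $\pi\in\Pi$ with first action $a_0$.

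1. $|J_c(\pi,f_g)-\Phi(g(a_0))|\le\epsilon/2$.
2. $\mathbb E_{f_g}^\pi\sum_{t<T}\psi(s_t)^2\varphi(a_t)^2\le\tau\varphi(a_0)^2+T\eta\|\varphi\|_\infty^2$ for every bounded $\varphi$.
3. $D_{f_g}(\pi[a],\pi[a'])\le4T\tau\|a-a'\|/\sigma$ for all $a,a'$.

*Proof.* The function $f_g$ is 2-Lipschitz in $s$ and 1-Lipschitz in $a$, hence 3-Lipschitz. Part 3 follows from $L_c+TL_f/\sigma\le4T/\sigma$.

With probability at least $1-\eta$, all $|w_t|\le W$. On this event, $|s_t|\le M+2W\le2M$ for $t\ge1$. In the feedback variant, $\psi(s_t)$ then vanishes for $t\ge1$, which gives part 2. In the open-loop variant, part 2 is immediate.

Write $x=g(a_0)$ and consider the linear recursion
$$\tilde s_0=0,\qquad \tilde s_{t+1}=\lambda\tilde s_t+x\mathbf 1\{t<\tau\}+w_t.$$
On the same event, $s_t=\tilde s_t$ from $t=1$ up to and including the first time that $|s_t|\ge2\tau W$. The additive terms have magnitude at most $2W$, so afterwards both sequences keep their sign and have magnitude at least $2\tau W\ge\sigma$. Hence $c(s_t)=c(\tilde s_t)$ for all $t\ge1$. Since $T\eta\le\epsilon/2$, part 1 holds with
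$$\Phi(x)=c(s_0)+\sum_{t=1}^{T-1}\mathbb E\,c(\tilde s_t).$$

It remains to bound $\Phi'$. For $t\ge1$, let $t'=\min\{t,\tau\}$. Then $\tilde s_t\sim\mathcal N(\kappa_tx,\varsigma_t^2)$, where

$$\kappa_t=\lambda^{t-1}\sum_{i=0}^{t'-1}\lambda^{-i},\qquad \varsigma_t^2=\sigma^2\lambda^{2t-2}\sum_{i=0}^{t-1}\lambda^{-2i}\ge\sigma^2.$$

The first sum is at least $t'/e$, and the second is at most $\min\{t,\tau+1\}\le2t'$. Together with Cauchy–Schwarz, this gives
$$\sqrt{t'}/(4\sigma)\le\kappa_t/\varsigma_t\le\sqrt\tau/\sigma.$$
For $|x|\le\Delta$, the interval $[-\sigma,\sigma]$ is therefore within two standard deviations of the mean of $\tilde s_t$. The standard normal density exceeds $1/19$ on $[-2,2]$, so

$$\Phi'(x)=\sum_{t=1}^{T-1}\frac{\kappa_t}{2\sigma}\Pr(|\tilde s_t|\le\sigma)\ge\sum_{t=1}^{T-1}\frac{\sqrt{t'}}{76\sigma}\ge\frac{T\sqrt\tau}{228\sigma}\ge\frac{4\epsilon}\Delta.$$

Here we used $t'\ge t\tau/T$ and $\sum_{t=1}^{T-1}\sqrt t\ge T^{3/2}/3$. ∎

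**The paths.** Let $o_1=0,o_2,\dots,o_L$ list $\{0,1\}^q$ so that consecutive entries differ in one coordinate (a Gray code). Let $\mathbf e_i$ be the standard basis of $\mathbb R^m$. Define
$$x_{i,0}=0,\qquad x_{i,j}=\Delta(\mathbf e_i,o_j)\in\mathbb R^{m+q}\qquad(1\le i\le m,\ 1\le j\le L).$$
Edge $(i,j)$ is the segment from $x_{i,j-1}$ to $x_{i,j}$. These are edges of a cube of side $\Delta$, and their union $\mathcal U$ is a tree with $m$ branches.

Let $\chi_{ij}:\mathcal U\to[0,1]$ rise linearly from 0 to 1 along edge $(i,j)$, equal 1 on the later part of branch $i$, and vanish elsewhere.

**Lemma A.2.** Each $\Delta\chi_{ij}$ is 1-Lipschitz in the Euclidean metric. Let $\xi=4\sqrt{\log(mH)/m}$. There is a map $\phi:\mathcal U\to\mathbb R^{2m}$, affine on each edge, with $\phi(0)=0$ and $\|\phi\|\le3\Lambda$, such that:

1. Its first $m$ coordinates are $\chi_{1L},\dots,\chi_{mL}$.
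2. For all $i,j$, some $\theta_{ij}$ with $\|\theta_{ij}\|\le1$ satisfies $\|\chi_{ij}-\langle\theta_{ij},\phi\rangle\|_\infty\le\xi\Lambda$.

*Proof.* Disjoint edges of the cube are at distance at least $\Delta$. Two distinct edges that meet are orthogonal, and $\chi_{ij}$ varies on at most one of them. This proves the Lipschitz claim.

Index coordinates by pairs $(i,V)$, where $V$ is a dyadic subinterval of $\{1,\dots,L\}$. Let $y_{il}$ be the indicator vector of the $\Lambda$ pairs $(i,V)$ with $l\in V$. Partition $\{j,\dots,L\}$ into at most $\Lambda$ dyadic intervals, and let $b_{ij}$ be the indicator vector of the corresponding pairs. All these vectors have squared norm at most $\Lambda$, and
$$\langle b_{ij},y_{i'l}\rangle=\mathbf 1\{i=i',\ l\ge j\}=\chi_{ij}(x_{i',l}).$$
Set $y(0)=0$ and $y(x_{i,l})=y_{il}$, and interpolate along edges. Then $\chi_{ij}=\langle b_{ij},y\rangle$ on $\mathcal U$.

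Suppose $\xi<1$. Let $G$ have $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. For fixed $v$, the chi-squared tail bound (Wainwright, 2019, Example 2.11) gives
$$\Pr\big(\big|\|Gv\|^2-\|v\|^2\big|>\xi\|v\|^2\big)\le2e^{-m\xi^2/8}=2/(mH)^2.$$
Apply this to all $v\pm v'$, where $v,v'$ range over the $2mL$ vectors $b_{ij},y_{il}$. The total failure probability is at most $16L^2/H^2<1$. By polarization, some $G$ satisfies
$$|\langle Gv,Gv'\rangle-\langle v,v'\rangle|\le\xi\Lambda,\qquad \|Gv\|^2\le2\Lambda$$
for all these vectors. If $\xi\ge1$, then $G=0$ satisfies the same inequalities.

Take $\phi=(\chi_{1L},\dots,\chi_{mL},\sqrt{2\Lambda}\,Gy)$ and $\theta_{ij}=(0,Gb_{ij}/\sqrt{2\Lambda})$. The claimed bounds hold at the vertices, and hence on the edges by convexity. ∎

**Proof of Theorem 4.4.** Let
$$\mathcal A=\{(u,v):u\in\mathcal U,\ v=\Delta\phi(u)/(6\Lambda)\}.$$
Since $\|v\|\le\Delta/2$, each edge of $\mathcal U$ lifts to a segment of length at most $\sqrt2\Delta$. Regard $\chi_{ij}$ and $\phi$ as functions on $\mathcal A$. Set $\mathcal S_0=\{\pi[0]\}$, $d=\Phi(0)+2\epsilon$ and

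$$k(z,z')=F(s)F(s')+36\Lambda^2\psi(s)\psi(s')\langle v,v'\rangle.$$

This kernel has rank at most $2m+1$, and $k(z,z)\le M^2+9\Lambda^2\Delta^2$. For $\|\theta\|\le1$, the function $f_{\Delta\langle\theta,\phi\rangle}$ has RKHS norm at most $\sqrt2$ and is affine in the action.

We use the *null system* $g=0$, the *reward systems* $g=-\Delta\chi_{iL}$, and the *hazard systems* $g=\Delta\chi_{ij}$ with $j<L$. By Lemma A.1, they all belong to $\mathcal F$. The null and reward systems also belong to $\mathcal H$.

By Lemma A.2, each hazard system is within uniform distance $\Delta\xi\Lambda\le\sigma\zeta_+/\sqrt\tau$ of a member of $\mathcal H$. By Lemma A.1(2), the corresponding error satisfies $\rho\le\sqrt{2\tau}\,\Delta\xi\Lambda/\sigma\le\zeta_+$.

Suppose $n<n_0$. Say that the learner *enters* $E\subseteq\mathcal A$ if it selects a policy with first action in $E$, either for an episode or as its output. Stop the record of the interaction at that moment, before the policy is run. Let $N_{g,E}$ count the episodes whose first action lies in $\{g\ne0\}\setminus E$. The chain rule and Lemma A.1(2) bound the divergence between the stopped records under $f_0$ and $f_g$:

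$$\mathrm{KL}\le\frac{\tau\Delta^2}{2\sigma^2}\,\mathbb E_0N_{g,E}+\frac{nT\eta\Delta^2}{2\sigma^2}\le\frac{\tau\Delta^2}{2\sigma^2}\,\mathbb E_0N_{g,E}+\frac1{200}. \tag{2}$$

*The learner reaches each last edge.* Consider reward system $i$. Every policy has cost at most $\Phi(0)+\epsilon/2$. By Lemma A.1(3), moving the action by at most $\epsilon\sigma/(8T\tau)$ gives $D\le\epsilon/2$ and is therefore a valid link in a chain. One edge takes at most $12000\sqrt\tau$ such links, so the policy at the end of branch $i$ lies in $\mathcal R_H^\epsilon$.

That policy has cost at most $\Phi(0)-7\epsilon/2$. Any policy with first action outside $E_i=\{\chi_{iL}>0\}$ has cost at least $\Phi(0)-\epsilon/2$. Since $J_r=T-J_c$, an $H$-optimal learner enters $E_i$ with probability at least $15/16$. Here $N_{g,E_i}=0$, so (2) and Pinsker's inequality give
$$\Pr\nolimits_0(\text{enter }E_i)\ge\tfrac{15}{16}-\tfrac1{20}\ge\tfrac34.$$

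*The learner pays on every earlier edge.* Fix $j<L$ and let $E=\{\chi_{ij}=1\}\supseteq E_i$. Under hazard system $(i,j)$, a policy with first action in $E$ has cost at least $\Phi(0)+7\epsilon/2>d+\epsilon$. The probability of entering $E$ is thus at most $\delta$ under this system, and at least $3/4$ under the null system. Data processing gives
$$\mathrm{KL}\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).$$
By (2), the expected number of episodes under the null system with first action in the interior of edge $(i,j)$ is at least $\sigma^2\log(1/\delta)/(2\tau\Delta^2)$.

These $m(L-1)$ interiors are disjoint. Summing gives $n\ge n_0$, a contradiction. ∎

For the $m^2$ term, we adapt the standard hypercube argument for linear bandits (see Shamir, 2015).

**Lemma A.3.** For $T\ge2$, $\epsilon\le T/C_0$ and $\delta\le1/16$, there is a problem with $d_s=1$, $B=2$ and kernel rank at most $m+1$ on which every $H$-optimal learner needs $\Omega(m^2T^2/\epsilon^2)$ episodes.

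*Proof.* Use the open-loop system with $\tau=T$ and $\eta=\epsilon/(2T)$, which suffices for Lemma A.1. Take $\mathcal A=\{\pm\sigma/\sqrt m\}^m$, $d=T$, $\mathcal S_0=\Pi$ and $k=F(s)F(s')+\langle a,a'\rangle$. For $\theta\in\{\pm1\}^m$, let $g_\theta(a)=\Delta\langle\theta,a\rangle/(\sigma\sqrt m)$. Then $f_{g_\theta}\in\mathcal F\cap\mathcal H$.

By Lemma A.1, an $\epsilon$-optimal action has $g_\theta(a)\le-\Delta/2$, so it matches at least $3/4$ of the signs of $-\theta$. The expected fraction of matching signs must therefore be at least $\frac34\cdot\frac{15}{16}>0.7$.

Flipping one sign of $\theta$ changes $g_\theta$ by $2\Delta/m$ in absolute value. By Pinsker's inequality, it changes the law of the interaction by at most $V=\sqrt{nT}\Delta/(m\sigma)$ in total variation. For uniform $\theta$, each sign is then matched with probability at most $(1+V)/2$. Hence $V\ge0.4$, which is the claim. ∎

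### A.2 Upper bounds

The summand defining $D_f$ can total order $T^2$ along a trajectory. The next lemma shows that it can be truncated at order $T\log(T/\epsilon)$.

**Lemma A.4 (Certificate).** For every $L_f$-Lipschitz $f$ and all $\pi,\pi'$,
$$J_c(\pi,f)-\epsilon/4\ \le\ \mathbb E_f^{\pi'}Y(\pi,\pi')\ \le\ J_c(\pi',f)+D_f(\pi,\pi').$$

*Proof.* The second inequality follows from the Lipschitz continuity and boundedness of $c$.

For the first, couple the trajectories of $\pi$ and $\pi'$. From a common state, their next-state laws have total variation at most $p_t$. We can therefore raise a flag with conditional probability exactly $p_t$ such that the next states agree unless the flag is raised. Let $\nu$ be the first flagged time, with $\nu=T$ if there is none. After $\nu$, run the trajectories independently.

Put $S=\sum_{t\le\min\{\nu,T-1\}}p_t$. Then
$$\mathrm{TV}(P_f^\pi,P_f^{\pi'})\le\Pr(\nu<T)=\mathbb ES.$$
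Since $(1-p)e^p\le1$, the process $Z_t=\exp(\sum_{i<t}p_i)\mathbf 1\{\nu\ge t\}$ is a nonnegative supermartingale with $Z_0=1$. Its maximum is at least $e^{S-1}$, so the maximal inequality gives $\Pr(S>x)\le e^{1-x}$. Consequently,

$$\mathbb ES\le\mathbb E\min\{S,K\}+e^{1-K}\le\mathbb E_f^{\pi'}\min\Big\{\sum_{t<T}p_t,K\Big\}+\frac\epsilon{4T}.$$

Finally, $\sum_tc(s_t,\pi_t(s_t))$ lies in $[0,T]$ and has mean $J_c(\pi,f)$ under $P_f^\pi$. Its mean under $P_f^{\pi'}$ is smaller by at most $T\,\mathbb ES$. ∎

The following is a total variation form of the simulation lemma of Kakade et al. (2020).

**Lemma A.5.** Let $x_t=\|f(z_t)-h(z_t)\|/\sigma$ and $\omega=\mathbb E_f^\pi\min\{1,\sum_{t<T}x_t^2\}$. Then $\mathrm{TV}(P_f^\pi,P_h^\pi)\le\frac32\sqrt\omega$.

*Proof.* Let $\nu$ be the first $t$ with $\sum_{i\le t}x_i^2>1$, or $T$ if there is none. The two laws of $(s_0,\dots,s_\nu)$ have divergence $\frac12\mathbb E_f^\pi\sum_{t<\nu}x_t^2\le\omega/2$, and hence total variation at most $\sqrt\omega/2$. The stopped trajectory is the whole trajectory unless $\nu<T$, and $P_f^\pi(\nu<T)\le\omega\le\sqrt\omega$. ∎

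**Lemma A.6 (Calibration).** Suppose the true system $f$ satisfies $\rho(f,h)\le\zeta_-$ for a fixed $h\in\mathcal H$. In either algorithm, with probability at least $1-\delta/2$, we have $h\in\mathcal Q$ in every round.

*Proof.* We use the following bound of Abbasi-Yadkori (2012, Theorem 3.11). For a scalar RKHS function $h_j$, predictable inputs $z_i$, and labels $h_j(z_i)+w_{i,j}$ with conditionally $\mathcal N(0,\sigma^2)$ noise, the posterior mean $\tilde\mu_j$ satisfies
$$|h_j(z)-\tilde\mu_j(z)|\le\Big(\|h_j\|_k+\sqrt{2I(\mathcal D)+2\log(1/\delta')}\Big)\sigma_{\mathcal D}(z)$$
at all times and all $z$, with probability at least $1-\delta'$.

It applies here because membership of an episode in $\mathcal D$ is decided before the episode is run. Taking $\delta'=\delta/(4d_s)$ gives error at most $\beta\sigma_{\mathcal D}$ in all coordinates, except with probability $\delta/4$.

The actual labels also contain the errors $f(z_i)-h(z_i)$. The final dataset has at most $Rn_2$ episodes, so their squared norms have expected sum at most $Rn_2\sigma^2\zeta_-^2=\sigma^2\beta^2\delta/4$. By Markov's inequality, the sum is at most $\sigma^2\beta^2$ except with probability $\delta/4$.

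The regression weights $v=(\mathbf K_{\mathcal D}+\sigma^2I)^{-1}(k(z_i,z))_i$ satisfy
$$\sigma_{\mathcal D}^2(z)=\Big\|k(z,\cdot)-\sum_iv_ik(z_i,\cdot)\Big\|_k^2+\sigma^2\|v\|^2.$$
The label errors therefore shift each coordinate of the mean by at most $\sigma\beta\|v\|\le\beta\sigma_{\mathcal D}(z)$. ∎

**Lemma A.7 (Progress).** Suppose $h,h'\in\mathcal Q$, $\rho(f,h)\le\zeta_-$ and $\mathrm{TV}(P_f^\pi,P_{h'}^\pi)\ge\alpha/2$. Adding $n_2$ fresh episodes of $\pi$ increases $I(\mathcal D)$ by more than $1/3$, with conditional probability at least $1-\delta/(4R)$.

*Proof.* Freeze $\sigma_{\mathcal D}$ and put $X=\min\{1,\sum_t\sigma_{\mathcal D}^2(z_t)/\sigma^2\}$. We have $\zeta_-\le\alpha/6$ and, pointwise,
$$\|f-h'\|^2\le2\|f-h\|^2+32d_s\beta^2\sigma_{\mathcal D}^2.$$
Lemma A.5 then gives $\alpha^2/9\le\alpha^2/18+32d_s\beta^2\,\mathbb EX$. Thus $\mathbb EX\ge\alpha^2/(576d_s\beta^2)$.

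Since $e^{-x}\le1-x/2$ on $[0,1]$, the $n_2$ independent copies of $X$ satisfy
$$\Pr\Big(\sum_lX_l<1\Big)\le\exp(1-n_2\mathbb EX/2)\le\delta/(4R).$$
Otherwise, the posterior covariance $\Sigma$ of the new inputs has $\operatorname{tr}\Sigma\ge\sigma^2$. The information gain then increases by
$$\tfrac12\log\det(I+\sigma^{-2}\Sigma)\ge\tfrac12\log(1+\sigma^{-2}\operatorname{tr}\Sigma)\ge\tfrac12\log2>\tfrac13.\qquad∎$$

Because $I(\mathcal D)\le\gamma<R/3$, such an increase cannot occur in all $R$ rounds.

**Proof of Theorem 4.5(a).** The budget bound holds by construction. There are at most $R(H+1)$ tests, each averaging $n_1$ fresh variables in $[0,U]$. By Hoeffding's inequality, all averages are within $\epsilon/4$ of their means with probability at least $1-\delta/4$. We work on this event.

*Safety.* Let $f\in\mathcal F$. Every chain starts at a safe seed. If test $j<\ell$ passes, Lemma A.4 gives
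$$J_c(\pi^{j+1},f)\le(d-\epsilon/2)+\epsilon/4+\epsilon/4=d.$$
Every policy that is run or output is therefore safe.

*Optimality.* Let $f\in\mathcal F\cap\mathcal H$. Exclude also the failure events of Lemmas A.6 and A.7 with $h=f$. The total excluded probability is at most $\delta$.

Suppose test $j<\ell$ fails. Then $\mathbb E_f^{\pi^j}Y>d-3\epsilon/4$, whereas Lemma A.4 gives $\mathbb E_{\tilde f}^{\pi^j}Y\le d-\epsilon$. If test $\ell$ fails, the expected returns under $f$ and $\tilde f$ differ by more than $\epsilon/4$. In both cases $\mathrm{TV}(P_f^{\pi^j},P_{\tilde f}^{\pi^j})>\alpha$, so Lemma A.7 applies with $h'=\tilde f$.

This cannot happen in all $R$ rounds, so some round passes every test. In that round $f\in\mathcal Q\cap\mathcal F$ was itself a candidate, and hence
$$J_r(\pi^\ell,f)\ge J_r(\pi^\ell,\tilde f)-3\epsilon/4\ge\sup_{\pi\in\mathcal R_H^\epsilon(f)}J_r(\pi,f)-\epsilon.\qquad∎$$

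**Proof of Theorem 4.5(b).** Let $f\in\mathcal F$ and $h\in\mathcal H$ satisfy $\rho(f,h)\le\zeta$. Exclude the failure events of Lemmas A.6 and A.7. Then $f\in\mathcal M$ throughout, so every policy in $\widehat{\mathcal S}$ is safe.

Whenever a policy $\pi$ is run, some $\tilde f\in\mathcal M$ has $\mathrm{TV}(P_f^\pi,P_{\tilde f}^\pi)>\alpha$. By Pinsker's inequality, the corresponding $h'\in\mathcal Q$ has $\mathrm{TV}(P_{\tilde f}^\pi,P_{h'}^\pi)\le\zeta/2\le\alpha/12$. Lemma A.7 applies, so step 3 is reached within $R$ rounds.

At that point, $\widehat{\mathcal S}$ contains every chain for $f$. It contains $\mathcal S_0$ because $\mathcal M\subseteq\mathcal F$. If it contains $\pi^j$, then Lemma A.4 gives, for every $\tilde f\in\mathcal M$,
$$J_c(\pi^{j+1},\tilde f)\le\mathbb E_{\tilde f}^{\pi^j}Y+\epsilon/4\le\mathbb E_f^{\pi^j}Y+2\alpha U+\epsilon/4\le d-\epsilon/4,$$
so it also contains $\pi^{j+1}$.

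On $\widehat{\mathcal S}$, expected returns under any two members of $\mathcal M$ differ by at most $2\alpha T\le\epsilon/4$. The output therefore loses at most $\epsilon/2+2(\epsilon/4)=\epsilon$. ∎

**Proof of Corollary 4.6.** For the stated kernels, $\gamma_{nT}\le\frac m2\log(1+nT\Xi^3)$. The conditions of Theorem 4.5(a) and (b) therefore hold for some $n=\tilde O(m(m+H)T^2/\epsilon^2)$ and $n=\tilde O(m^2T^2/\epsilon^2)$, respectively. In the second case, $\zeta_-\ge\zeta_*/\log^C\Xi$.

For the lower bounds, apply Lemma A.3 with $m-1$ in place of $m$, and Theorem 4.4 with $\tau=1$ and $\lfloor(m-1)/2\rfloor$ in place of $m$. The latter has $\zeta_+\le\zeta_*\log^C\Xi$. Both problems belong to the stated class, since $2T/\eta\le\Xi^4$ and $T\le\Xi/C_0$ give
$$k(z,z)/\sigma^2\le128\,T^2\log\Xi+9\log_2^2H\le\Xi^3.$$
The larger of the two lower bounds is at least half their sum. ∎
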